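# Labeling Connected Components from an Edge List Takes Ω(min{d, log\* n}) Steps on a Linear-Processor CRCW PRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Contour* algorithm of Du et al. was claimed to label the connected components of a graph in $O(\log d)$ parallel iterations of linear work each, where $d$ is the largest diameter of a component. We prove that no algorithm meets this bound if an iteration is a constant number of PRAM steps. Our setting is a CRCW PRAM with $O(n+m)$ processors and priority or minimum writes, with the graph given as an unordered edge list. Even on forests, every deterministic algorithm needs $\Omega(\min\{d,\log\log\log n\})$ steps, and every randomized algorithm with success probability at least $1/10$ needs $\Omega(\min\{d,\log^* n\})$ steps. The bounds are unconditional and allow unlimited memory, word size and local computation. Thus, among running times that depend on $d$ alone, the $O(d)$ of plain label propagation is optimal in this setting. For forests with a known diameter bound $2\le d\le 2^{\log^* n}$, we show that the randomized bound is tight within a factor $O(\log d)$ under minimum writes.

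**Index Terms:** connected components, graph diameter, parallel algorithm, lower bound

## I. Introduction

Computing connected components is one of the most common operations on large graphs. Given an undirected graph with $n$ vertices and $m$ edges, the task is to give two vertices the same label exactly when a path joins them. The components of many large graphs have small diameter. It is therefore natural to look for a parallel algorithm that uses about one processor per edge and whose running time depends only on the largest component diameter $d$.

Three kinds of running time are known with linearly many processors. The first is $O(d)$, obtained by label propagation. The second is $O(\log n)$, obtained by hooking and compressing trees [2], [3]. The third is $O(\log d+\log\log n)$. It was first reached in the massively parallel computation (MPC) model [4], [5], and then by Liu, Tarjan and Zhong on a randomized concurrent-read concurrent-write (CRCW) PRAM [6]. Repeated matrix squaring takes $O(\log d)$ time, but it uses far more processors.

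The remaining goal is $O(\log d)$ time with linear resources. Liu and Tarjan name it as the harder goal beyond their $O(\log n)$ bounds [3]. Balliu et al. reach it for forests in the MPC model [8]. Du et al. [1] state that their *Contour* algorithm reaches it for all graphs, by applying a constant-size minimum-mapping operator to every edge in each iteration.

We show that this goal cannot be reached on a PRAM with edge-list input, and that even $o(d)$ is impossible. The proof uses an adversary that keeps the undecided edges from learning about each other. Whenever many of them might write to one cell, it fixes a *decoy* whose write defeats theirs. The decoys of one step form vertex-disjoint stars, so each step raises the height of the trees by at most one.

This paper makes the following contributions. The lower bounds assume edge-list input, $O(n+m)$ processors, and priority or minimum writes.

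1. Deterministic algorithms need $\Omega(\min\{d,\log\log\log n\})$ steps on forests (Theorem 1).
2. Randomized algorithms that succeed with probability at least $1/10$ need $\Omega(\min\{d,\log^* n\})$ steps on forests (Theorem 2). Hence the dependence on $n$ in [6] cannot be removed.
3. With minimum writes, forests with a known diameter bound $2\le d\le\log n$ can be labeled in $O(\log d\,(\log d+\log^* n))$ steps with probability at least $2/3$ (Theorem 3). This adapts the method of [8] and shows that Theorem 2 is nearly tight for forests of small diameter.

## II. The Decoy Adversary

### A. Problem Description

The machine has $P$ processors and an unlimited shared memory. Processors and cells are called *objects*, and each can hold an unlimited amount of information. A step has two phases.

- In the *read phase*, every processor reads one cell, chosen as a function of its state. It then takes a new state, which is any function of the old state and the value read.
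- In the *write phase*, every processor may issue one write. The cell, the value and the *rank* of the write are functions of its state. Ranks are totally ordered, and different processors never use the same rank. At each cell that receives a write, the write of least rank wins. The new content is a fixed function of the old content and the winning write.

Ranking by processor number gives the PRIORITY model, which can run every ARBITRARY or COMMON algorithm. Ranking by value, with ties broken by processor number, gives minimum writes, including the conditional assignment of [1]. Programs and initial memory may depend on $n$, $m$ and $d$ in any way.

The input consists of $m$ cells called *slots*, each holding one edge. At the end, the output cells must satisfy $L[u]=L[v]$ if and only if $u$ and $v$ are connected. The diameter of a forest means the largest diameter of its trees. Logarithms are to base 2.

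Our inputs consist of $N$ *blocks* of size $s$. A block has $s$ slots, $s$ left vertices, $s$ right vertices, and two auxiliary vertices for each slot. A slot is *blank* if it holds the edge between its auxiliary vertices.

A *candidate* is a triple consisting of a slot, a left vertex and a right vertex from one block. A set of candidates with distinct slots describes an input: each candidate puts its edge in its slot, and the other slots are blank. Adding idle processors if necessary, we assume $P\ge Ns$.

### B. Adversary States

Fix a deterministic algorithm and a moment between two phases.

**Definition 1 (Footprints and Conflicts).** The adversary keeps a set $F$ of *fixed* candidates and a set $A$ of *live* candidates. Each $a\in A$ has a weight $w(a)>0$ and a *footprint* $D(a)$, which is a set of objects containing the slot of $a$.

There is also a symmetric *conflict* relation on $A$. It includes all pairs whose footprints intersect and all pairs with the same two endpoints. In particular, every candidate conflicts with itself. Two candidates *meet* if they conflict or share an endpoint. A set $X\subseteq A$ is *free* if no two distinct members conflict.

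**Definition 2 (State).** These data form an $(h,K,\rho)$-*state*, where $K\ge100$, if the following hold.

- **(S1)** The candidates in $F$ have distinct slots and form a rooted forest of height at most $h$, in which isolated vertices count as roots. Every live candidate joins two roots, and its slot is not used by $F$.
- **(S2)** For every free $X$ and every $a\in X$, the runs on $F\cup X$ and on $F\cup (X\setminus\{a\})$ currently agree at all objects outside $D(a)$.
- **(S3)** The total weight $W=w(A)$ is at least $P/K$. For every $a\in A$:
  - $|D(a)|\le K$;
  - the candidates that meet $a$ weigh at most $K$;
  - the candidates that both conflict and share an endpoint with $a$ weigh at most $\rho$.

We record four consequences. Write $A_x$ for the set of live candidates with endpoint $x$.

**(C1)** Let $X$ be free. In the run on $F\cup X$, an object in $D(a)$, with $a\in X$, is as in the run on $F\cup\{a\}$. An object in none of these footprints is as in the run on $F$. Indeed, the footprints are disjoint, so (S2) lets us remove the other members of $X$ one at a time.

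**(C2)** We have $w(A_x)\le K$. The candidates whose footprints contain a given object weigh at most $K$, and those among them in $A_x$ weigh at most $\rho$. The candidates with two given endpoints weigh at most $\rho$. Each bound follows by applying (S3) to one member of the set in question.

**(C3)** If we discard weight at most $K^{-2}$ at each left or right vertex, the total loss is at most $2Ns/K^2\le 2P/K^2\le 2W/K$.

**(C4)** For a candidate $a$ with left endpoint $u$ and right endpoint $v$, put

$$f(a)=\sum_{\substack{b\in A_u,\ b'\in A_v\\ b\text{ meets }b'}}w(b)\,w(b').$$

Then $\sum_a w(a)f(a)\le\rho KW$. To see this, note that a pair $(b,b')$ determines $u$ and $v$. It is therefore counted for candidates $a$ of total weight at most $\rho$.

### C. Adversary Description

Initially $F$ is empty and all $Ns^3$ candidates are live, each with weight $s^{-2}$. The footprint of a candidate consists of its slot. Two candidates conflict when they have the same slot or the same two endpoints. If $P\le KNs$, this is a $(0,K,3/s)$-state.

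In a read phase the adversary only enlarges footprints, adds conflicts and discards some candidates. A write phase is harder, because the algorithm may use arbitrary addresses. The adversary first divides the candidates at each vertex into parts. Within a part, each cell is addressed either by all candidates or by very few. It then keeps a random sample of the parts and uses decoys to block the commonly addressed cells. Finally it rescales the weights so that the sampling preserves them in expectation.

For $a\in A$, consider the writes issued by the processors in $D(a)$ in the run on $F$ and in the run on $F\cup\{a\}$. Both runs matter, since inserting an edge can cause a write or suppress one. Let $C(a)$ be the set of cells these writes address, so $|C(a)|\le2K$. For $c\in C(a)$, let $r(a,c)$ be the least rank of these writes to $c$.

Algorithm 1 uses a parameter $0<\sigma<1$ and the values

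$$\varepsilon=K^{-2},\qquad p=K^{-7},\qquad \theta=K^{-2}\sigma^{2K}.$$

---

**Algorithm 1: The adversary's move in a write phase**

1. *Parts.* At each vertex $x$, start with $U=A_x$ and repeat the following while $w(U)\ge K^{-2}$. Choose an inclusion-maximal set $S$ of cells such that $\pi=\{a\in U:S\subseteq C(a)\}$ has weight at least $\sigma^{|S|}w(U)$. Call $\pi$ a *part* at $x$ with *kernel* $S$, and remove it from $U$. Parts at different vertices count as different.

2. *Groups.* Form a *group* $(\pi,c)$ for every part $\pi$ and every cell $c$ in its kernel. Call a cell $c$ *heavy* if $G_c=\{a:c\in C(a)\}$ weighs at least $1/p$, and form a group $(G_c,c)$ for every heavy cell.

3. *Fronts.* Sort each group $(G,c)$ by increasing $r(\cdot,c)$. Its *front* is the shortest initial segment of weight at least $\varepsilon w(G)$. A candidate is *eligible* if it lies in a part at each of its endpoints and in no front.

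4. *Sampling.* Select each part $\pi$ with probability $q(\pi)=p\,w(\pi)$. For each group, draw one candidate from its front with probability proportional to weight. All these choices are independent. The draws for heavy cells and for the groups of selected parts are the *decoys*. Draws of different groups count as different decoys.

5. *Clashes.* Two decoys *clash* if they conflict, or if they share an endpoint and do not come from the same part. An eligible candidate clashes with a decoy if they conflict, or if they share an endpoint and the decoy comes from neither part of the candidate.

6. *Keeping.* Let $Z(a)$ be the set of draws of the groups that contain $a$. Call $a$ *kept* if it is eligible, both its parts are selected, and no member of $Z(a)\cup\{a\}$ clashes with another decoy.

7. *New weights and footprints.* For an eligible $a$ with parts $\pi,\pi'$, put $w'(a)=w(a)/(q(\pi)q(\pi'))$ if both parts are selected, and $w'(a)=0$ otherwise. Let $C^*(a)$ consist of the cells of $C(a)$ that are not heavy and lie in neither kernel. Put $D'(a)=D(a)\cup C^*(a)$. Add conflicts between candidates whose new footprints intersect.

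8. *New fixed edges.* Choose a set $A'$ of kept candidates, to be specified in Lemma 3, and let $Y=\bigcup_{a\in A'}Z(a)$. Put the decoy $b\in Y$ of a group $(G,c)$ into $Y^+$ if the rank $r(b,c)$ is attained in the run on $F\cup\{b\}$. Set $F'=F\cup Y^+$.

---

In line 1 the empty set satisfies the weight condition, and every set satisfying it has at most $2K$ cells. So $S$ exists, and $\theta\le w(\pi)\le K$. Maximality gives

$$w(\{a\in\pi:c\in C(a)\})\le\sigma\,w(\pi)\quad\text{for every cell }c\text{ outside the kernel of }\pi.\tag{1}$$

A candidate belongs to at most $6K$ groups. If both its parts are selected, the draws of all these groups are decoys.

### D. Time Complexity Analysis

**Lemma 1 (Read Phase).** *If there is an $(h,K,\rho)$-state before a read phase, there is an $(h,K^6,K^5\rho)$-state after it.*

*Proof.* Let $D'(a)$ consist of $D(a)$ and all processors that read a cell of $D(a)$ in the run on $F$. Let $Q(a)$ be the set of cells read by the processors of $D(a)$ in the run on $F\cup\{a\}$. Write $a\to b$ if $D'(a)\cup Q(a)$ intersects $D'(b)$. Add a conflict between $a$ and $b$ whenever $a\to b$.

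To check (S2), let $X$ be free for the new relation and let $a\in X$. A processor outside $D'(a)$ has the same state in the two runs before the phase, so it reads the same cell $c$ in both. It suffices to show that $c\notin D(a)$.

- If the processor lies in $D(b)$ for another $b\in X$, then $c\in Q(b)$ by (C1). Since $b\not\to a$, we have $c\notin D(a)$.
- Otherwise it reads as in the run on $F$, and $c\notin D(a)$ by the definition of $D'(a)$.

It remains to restore (S3). By (C2),

$$\sum_a w(a)|D'(a)|\le KW+PK\le2K^2W.$$

Discard all $a$ with $|D'(a)|>K^3$, losing weight at most $2W/K$.

Again by (C2), the candidates whose new footprints contain a given object weigh at most $2K$. Those that also have a given endpoint weigh at most $2\rho$. A remaining candidate $a$ has $|D'(a)\cup Q(a)|\le2K^3$. Hence the candidates $b$ with $a\to b$ weigh at most $4K^4$, and those that also share an endpoint with $a$ weigh at most $8K^3\rho$.

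Now discard $b$ if the remaining candidates $a$ with $a\to b$ weigh more than $K^5$, or if those that also share an endpoint with $b$ weigh more than $K^4\rho$. By Markov's inequality this loses at most $12W/K$.

Weight at least $W/2$ remains. The other bounds in (S3) follow from $K+4K^4+K^5\le K^6$ and $1+8K^3+K^4\le K^5$. ∎

**Lemma 2 (Masking).** *Apply Algorithm 1 to an $(h,K,\rho)$-state. For every outcome and every set $A'$ of kept candidates, the new data satisfy (S1) with height $h+1$, and satisfy (S2) after the write phase.*

*Proof.* No two members of $Y$ clash, and none clashes with a member of $A'$. Thus $Y\cup X$ is free for the old relation whenever $X\subseteq A'$ is free. This gives the conditions on slots in (S1).

Two members of $Y$ share an endpoint only if they come from the same part. They then share only the vertex of that part, since candidates with the same two endpoints conflict. So $Y$ is a union of vertex-disjoint stars. The decoys of a part form a star centered at its vertex. The decoy of a heavy cell is a single edge, and we take either endpoint as its center.

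For the same reasons, an endpoint of a candidate in $A'$ can lie on a star only as its center. All vertices of the stars are roots of $F$. Rooting each merged tree at the center of its star proves (S1).

For (S2), let $X\subseteq A'$ be free and let $a\in X$. Compare the runs on $F'\cup X$ and $F'\cup(X\setminus\{a\})$. Before the phase they agree outside $D(a)$, by (S2) for the free set $Y^+\cup X$. The phase changes only cells, so consider a cell $c\notin D'(a)$.

This cell has the same old content in both runs and receives the same writes from processors outside $D(a)$. By (C1), the processors in $D(a)$ act as on $F\cup\{a\}$ in one run and as on $F$ in the other. If $c\notin C(a)$, they do not write to $c$, and we are done.

Otherwise $c\in C(a)\setminus C^*(a)$, so some group $(G,c)$ contains $a$. Let $b\in Y$ be its decoy. Since $b$ is in the front and $a$ is not, $r(b,c)\le r(a,c)$.

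By (C1), in both runs the processors of $D(b)$ act as on $F\cup\{b\}$ if $b\in Y^+$, and as on $F$ otherwise. By the definition of $Y^+$, the write of rank $r(b,c)$ is therefore issued in both runs. Its processor is outside $D(a)$, so it strictly beats every write to $c$ from $D(a)$. The winner at $c$ is the same in both runs. ∎

**Lemma 3 (Write Phase).** *Let $0<\sigma\le1/K$ and $\rho\le\sigma^{5K}$. If there is an $(h,K,\rho)$-state before a write phase, there is an $(h+1,K^{10},K^{10}\sigma)$-state after it.*

*Proof.* By Lemma 2, we only need an outcome and a set $A'$ that satisfy (S3). Clearly $|D'(a)|\le3K$. Since $K\ge100$,

$$\rho/\theta^2\le K^4\sigma^K\le K^{-90}\sigma.\tag{2}$$

*Eligible weight.* Every group weighs at least $\theta$, and every candidate weighs at most $\rho\le\varepsilon\theta$. So the front of $(G,c)$ weighs at most $2\varepsilon w(G)$. All fronts together weigh at most $2\varepsilon\cdot6KW=12W/K$. With (C3), the eligible candidates weigh at least $(1-14/K)W$.

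Fix an eligible $a$ with parts $\pi,\pi'$. Probabilities and expectations concerning $a$ are conditioned on both these parts being selected. Call the groups of these two parts the *own* groups of $a$.

*Clashes with decoys of other groups.* A group that is not own is unaffected by the conditioning. It produces a given member $b$ as a decoy with probability at most $p\,w(b)/\varepsilon=K^{-5}w(b)$. So a fixed candidate meets a decoy of such a group with probability at most

$$K\cdot6K\cdot K^{-5}=6K^{-3}.$$

The draw of a group is independent of all other choices. We may therefore apply this bound to each of the at most $6K+1$ members of $Z(a)\cup\{a\}$. The probability that one of them clashes with another decoy from a group that is not own is at most $1/K$.

*Clashes among $a$ and the decoys of its own groups.* There are at most $4K$ such decoys, and so at most $9K^2$ pairs. Each of these decoys equals a given $b$ with probability at most $w(b)/(\varepsilon\theta)$.

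A pair that contains $a$, or that consists of two decoys from one part, shares an endpoint and clashes only if it conflicts. This has probability at most $\rho/(\varepsilon\theta)$. A decoy from $\pi$ and a decoy from $\pi'$ clash with probability at most $f(a)/(\varepsilon\theta)^2$.

By (C4) and (2), summing over eligible $a$ gives

$$\sum_a w(a)\Pr[a\text{ is not kept}]\le\frac WK+9K^2\left(\frac{\rho K^2}{\theta}+\frac{\rho K^5}{\theta^2}\right)W\le\frac{2W}K.\tag{3}$$

*Conflicts at the endpoints of $a$.* For an eligible $b$, the expectation of $w'(b)$ is $w(b)$ if $b$ shares no part with $a$. It is $w(b)/q(\tau)$ if $b$ shares exactly one part $\tau$ with $a$. In every case it is at most $w(b)/(p\theta)^2$.

Let $\alpha(a)$ be the new weight of the eligible candidates that share an endpoint with $a$ and conflict with it in the new relation. These candidates $b$ are of two kinds.

- Suppose $b$ conflicts with $a$ in the old relation, or $D(b)$ intersects $D'(a)$. By (S3) and (C2), such candidates have old weight at most $\rho+3K\cdot2\rho\le7K\rho$. They contribute at most $7K\rho/(p\theta)^2\le\sigma$. This case includes every candidate that shares both endpoints with $a$.
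- Otherwise some cell $c\in D'(a)$ lies in $C^*(b)$. Fix $c$ and the shared endpoint $x$. By (1), the candidates in question weigh at most $\sigma w(\tau)$ within each part $\tau$ at $x$. In expectation, the part of $a$ at $x$ contributes at most $\sigma/p$, and the other parts at $x$ contribute at most $\sigma K$ together.

Hence

$$\mathbb E[\alpha(a)]\le\sigma+6K\sigma(K^7+K)\le8K^8\sigma.$$

*All candidates that meet $a$.* Let $\beta(a)$ be the new weight of the eligible candidates that meet $a$ in the new relation. No heavy cell was added to a footprint, so their old weight is at most $K+3K(K+1/p)$. This bounds the expected contribution of those that share no part with $a$. Those that share exactly one part contribute at most $2/p$, and those that share both contribute at most $\sigma$. Hence $\mathbb E[\beta(a)]\le4K^8$.

*Choice of $A'$.* Let $A'$ be the set of kept $a$ with $\alpha(a)\le K^{10}\sigma$ and $\beta(a)\le K^{10}$. By Markov's inequality, one of these two conditions fails with probability at most $12/K^2$. The rescaling in line 7 cancels the probability that both parts are selected. So, without conditioning, (3) gives

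$$\mathbb E[w'(A')]\ge\left(1-\frac{14}K-\frac2K-\frac{12}{K^2}\right)W\ge\frac W2.$$

Any outcome with $w'(A')\ge W/2$ satisfies (S3). ∎

**Lemma 4 (Unnoticed Edge).** *Suppose that after the last step there is an $(h,K,\rho)$-state with $\rho\le K^{-10}$. Then, on some forest of diameter at most $2h+3$, the algorithm labels some pair of vertices from one block incorrectly.*

*Proof.* By (C3), the candidates whose endpoints $u,v$ satisfy $w(A_u),w(A_v)\ge K^{-2}$ weigh at least $W/2$. By (C4), one of them, $a$, has $f(a)\le2\rho K$.

Draw $b\in A_u$ and $b'\in A_v$ independently, with probabilities proportional to weight. Let $y$ be the other endpoint of $b$, and let $x$ be the other endpoint of $b'$. Consider three bad events.

- One of $b,b'$ conflicts with $a$. This has probability at most $2\rho K^2$.
- One of the cells $L[x],L[y]$ lies in $D(a)$. By (C2), this has probability at most $2\rho K^3$.
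- The candidates $b$ and $b'$ meet. This has probability at most $K^4f(a)\le2\rho K^5$.

These probabilities sum to less than 1, so we can avoid all three events. Then $\{a,b,b'\}$ is free and forms a path $y,u,v,x$ through four distinct roots.

Both $F\cup\{a,b,b'\}$ and $F\cup\{b,b'\}$ are forests of diameter at most $2h+3$. The vertices $x$ and $y$ are connected in the first and not in the second. By (S2), each of them receives the same label in both runs. One of the two outputs is wrong. ∎

**Lemma 5 (Block Lower Bound).** *Let $K\ge100$ and $\log s\ge K^{60^{T+1}}$. For every $N\ge1$, every deterministic $T$-step algorithm with at most $KNs$ processors fails on some forest of diameter at most $2T+3$ made of $N$ blocks of size $s$. The error involves two vertices of one block.*

*Proof.* Put $K_t=K^{60^t}$ and $e_t=K_{T+1}/K_t$. We show that after $t\le T$ steps there is a $(t,K_t,2^{-e_t})$-state. For $t=0$ this holds because $3/s\le2^{-e_0}$.

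Given such a state for $t<T$, Lemma 1 yields a $(t,K_t^6,K_t^5\,2^{-e_t})$-state after the next read phase. Apply Lemma 3 with $\sigma=K_t^{-60}\,2^{-e_{t+1}}$. Its condition on $\rho$ becomes

$$e_t\ge5\log K_t+5K_t^6\,(60\log K_t+e_{t+1}),$$

which holds since $e_t=K_t^{59}e_{t+1}$ and $e_{t+1}\ge1$. The result is a $(t+1,K_{t+1},2^{-e_{t+1}})$-state.

Finally $e_T=K_T^{59}$, so Lemma 4 applies. ∎

**Theorem 1 (Deterministic Lower Bound).** *Let $n\ge4$ and $\kappa\ge1$ be integers. In the model of Section II-A, suppose a deterministic $T$-step algorithm with at most $\kappa n$ processors labels every forest with $n$ vertices, $\lfloor n/4\rfloor$ edges and diameter at most $d$. Then*

$$2T+3>d\qquad\text{or}\qquad(100\kappa)^{60^{T+1}}>\log\lfloor n/4\rfloor.$$

*In particular, $T=\Omega(\min\{d,\log\log\log n\})$ for constant $\kappa$.*

*Proof.* If both inequalities fail, apply Lemma 5 with $N=1$, $s=\lfloor n/4\rfloor$ and $K=100\kappa$. The at most three vertices outside the block are left isolated. ∎

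## III. Randomized Algorithms and Consequences

### A. Randomized Lower Bound

The block size in Lemma 5 does not depend on the number of blocks. We use this by filling a very large number of blocks at random and showing that the algorithm is likely to fail somewhere.

Fix $T$ and $\kappa$. Put $K=100\kappa$ and define $s$ by $\log s=K^{60^{T+1}}$. A filling of a block is *legal* if it is described by a set of candidates that forms a forest of diameter at most $2T+3$. There are at most $\Lambda=(s^2+1)^s$ legal fillings.

Give each of $N$ blocks an independent, uniformly random legal filling. We will reveal blocks adaptively. At every point, the unrevealed blocks remain independent and uniform.

Define $j_0=\Lambda$ and $j_{t+1}=2^{2^{2^{j_t}}}$.

**Lemma 6 (Bounded Dependence).** *Consider a deterministic $T$-step algorithm with $P\le KNs$. We can adaptively reveal at most $N/100$ blocks in expectation so that, given the revealed fillings, each output cell is a function of at most $j_T$ unrevealed blocks.*

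*Proof.* We maintain that after $t$ steps every object is a function of at most $j=j_t$ unrevealed blocks. This holds for $t=0$.

In the next read phase, a processor has at most $\Lambda^j$ possible addresses. Afterwards it depends on at most $i=j+j\Lambda^j$ blocks. Each legal filling of these blocks that makes it write is called a *pattern* of that processor. A pattern determines the cell, the value and the rank of the write. There are at most $P\Lambda^i$ patterns in total.

Put $H=100\,TKs\,i\,\Lambda^{2i}$. Call a cell *crowded* if more than $H$ patterns write to it. Handle the crowded cells one at a time. Among the patterns that write to the cell and are consistent with everything revealed, take one of least rank and reveal its blocks. Repeat until the chosen pattern occurs or no pattern is left. At that point we know the winning write at the cell, or that there is none.

Each attempt succeeds with probability at least $\Lambda^{-i}$, whatever happened before. So a crowded cell costs at most $i\Lambda^i$ revealed blocks in expectation. There are at most $P\Lambda^i/H$ crowded cells. The step therefore costs at most $Pi\Lambda^{2i}/H\le N/(100T)$ blocks in expectation.

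After the write phase, every object depends on at most $i(H+1)$ blocks. Since $100\,TKs\le\Lambda\le j$, we have $i\le j^{2j}$ and $i(H+1)\le j^{6i}\le j_{t+1}$. ∎

**Theorem 2 (Randomized Lower Bound).** *There is an absolute constant $c$ with the following property. In the model of Section II-A, consider a randomized $T$-step algorithm with at most $\kappa n$ processors, where $\kappa\ge1$ is an integer. Suppose it labels each forest with $n$ vertices, $\lfloor n/4\rfloor$ edges and diameter at most $d$ correctly with probability at least $1/10$. Then*

$$2T+3>d\qquad\text{or}\qquad c\,(T+1)>\log^*n-\log^*\kappa.$$

*In particular, $T=\Omega(\min\{d,\log^*n\})$ for constant $\kappa$.*

*Proof.* Suppose both inequalities fail. Use $N=\lfloor\lfloor n/4\rfloor/s\rfloor$ random blocks. Make the other slots blank, with their own auxiliary vertices, and leave the remaining vertices isolated.

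Put $J=2j_T+1$. We have $\log^*J\le\log^*\kappa+O(T+1)$. So, if $c$ is large enough,

$$N\ge12J\Lambda^J.$$

Also $n\le14Ns$, which gives $P\le K(N/2)s$.

It suffices to show that, for every setting of the algorithm's random bits, the output on the random input is correct with probability less than $1/10$. Fix the bits and apply Lemma 6. By Markov's inequality, at most $N/4$ blocks are revealed with probability at least $0.96$. In that case we perform $3\Lambda^J$ trials. Each trial reveals at most $J$ blocks, so at least $N/2$ blocks always remain unrevealed.

In a trial, regard the revealed blocks as part of the initial memory, and apply Lemma 5 to the unrevealed blocks. It gives legal fillings of them on which two vertices $x,y$ of one block are labeled incorrectly. Reveal that block and the blocks on which $L[x]$ and $L[y]$ depend.

With probability at least $\Lambda^{-J}$, all these blocks agree with the fillings from Lemma 5. The algorithm is then wrong, however the other blocks are filled.

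The probability of a correct output is therefore at most

$$0.04+(1-\Lambda^{-J})^{3\Lambda^J}\le0.04+e^{-3}<0.1.\qquad∎$$

The asymptotic bound also holds for the expected time of an algorithm that never errs: stop it after twice its worst-case expected time.

### B. A Nearly Matching Algorithm for Forests

We now show that $\log^*n$ is close to the true dependence on $n$ for forests. The method is the balanced exponentiation of Balliu et al. [8], in which every vertex explores all directions but one. We choose the omitted direction at random, which avoids computing sums on the PRAM.

We use the following published results. Each takes $O(\log^*M)$ time with $O(M)$ CRCW processors. The first two are randomized and succeed with high probability.

- *Semisorting* [9]: $M$ items with keys in $\{1,\dots,M\}$ can be stored in $O(M)$ cells so that items with equal keys are separated only by each other and by empty cells.
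- *Space allocation* [9]: given integers $x_1,\dots,x_M\ge0$, disjoint intervals of these lengths can be assigned within a segment of length $O(\sum_ix_i)$.
- *Chaining* [10]: in an array of $M$ cells, every cell can find the nearest marked cell before it.

The last two results let us assign $x_i$ processors to the $i$-th request, provided $O(M+\sum_i x_i)$ processors are available.

**Theorem 3 (Forest Upper Bound).** *Let $n$ be sufficiently large, and let $2\le d\le\log n$ be known. With $O(n)$ processors, minimum writes and polynomial memory, a forest of diameter at most $d$ can be labeled from its edge list in $O(\log d\,(\log d+\log^*n))$ steps, with probability at least $2/3$.*

*Proof.* Let $k=\lceil\log_{7/6}d\rceil$, and let $\Gamma=\gamma d^2$ for a large integer constant $\gamma$. Put $M_i=\lceil n/\Gamma^k\rceil\Gamma^i$. Since $\Gamma^k=n^{o(1)}$, we have $\sqrt n\le M_i\le2n$ for $0\le i\le k$.

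*Shrinking.* Run $O(\log^2d)$ constant-time rounds of random leader contraction. After $j$ rounds, the expected number of non-isolated vertices is at most $(3/4)^jn$ [6, Lemma 3.3]. The contracted graph is a forest of diameter at most $d$. With probability at least $0.99$, space allocation lets us number its non-isolated vertices within $\{1,\dots,M_0\}$ and store both orientations of its edges in $M_0$ cells.

*Adding arcs.* We maintain a symmetric set of arcs. An arc $(y,z)$ records the first and last edges of the tree path from $y$ to $z$. The first edge is its *direction*. Round $i$, for $0\le i<k$, starts with the arcs in an array of $M_i$ cells.

1. Remove duplicate arcs by concurrent writes to a table indexed by vertex pairs. Semisort the arcs by tail. Let $\lambda(z)$ be the length of the segment that holds the arcs with tail $z$. Then $\sum_z\lambda(z)=O(M_i)$.
2. Every arc $(y,z)$ draws $U$ uniformly from $[0,1]$ and gets the score $U/\lambda(z)$. Each vertex $y$ *omits* the direction of its arc of least score.
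3. Every arc $(y,z)$ whose direction is not omitted receives $\lambda(z)$ processors. For each arc $(z,x)$ whose first edge differs from the last edge of $(y,z)$, they add $(y,x)$ and $(x,y)$.

Using $O(\log n)$ bits of precision changes some comparison of scores with probability $o(1)$.

*Number of processors.* For the analysis, root each tree arbitrarily. Let $B_y^\downarrow$ be the sum of $\lambda(z)$ over the arcs $(y,z)$ to descendants of $y$. Let $B_y^\uparrow$ be the same sum over the arcs in the direction of the parent. A vertex has at most $d$ proper ancestors, so $\sum_yB_y^\downarrow=O(dM_i)$.

Suppose $B_y^\uparrow>0$. The least score in the parent direction exceeds $t$ with probability at most $e^{-tB_y^\uparrow}$, so its expectation is at most $1/B_y^\uparrow$. An arc to a descendant $z$ therefore beats it with probability at most $\lambda(z)/B_y^\uparrow$. Hence the parent direction is explored with probability at most $B_y^\downarrow/B_y^\uparrow$.

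In all cases, $y$ requests at most $2B_y^\downarrow$ processors in expectation. By Markov's inequality, the old and new arcs fit in $M_{i+1}$ cells except with probability $O(1/(\gamma d))$. For large $\gamma$, these probabilities sum to at most $0.1$ over the $k$ rounds.

*Progress.* Take two connected vertices and a chain of arcs between them whose vertices lie in order along their tree path. Initially there is such a chain of length at most $d$.

Consider five consecutive vertices $y_0,\dots,y_4$ of the chain. The vertex $y_2$ omits only one direction, so the round adds $(y_2,y_0)$ or $(y_2,y_4)$. A chain of length $\ell\ge4$ thus shrinks to length at most $\ell-\lfloor\ell/4\rfloor\le6\ell/7$.

After $k$ rounds, any two connected vertices are at most three arcs apart. Three rounds of minimum label propagation, using the original vertex names, label the contracted forest. Undoing the contractions labels the input in $O(\log^2d)$ further steps. ∎

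For $2\le d\le2^{\log^*n}$, Theorem 3 and label propagation give time $O(\min\{d,\log d\cdot\log^*n\})$ on forests. This is within a factor $O(\log d)$ of Theorem 2.

### C. Consequences for State-of-the-Art Algorithms

*Contour.* One iteration of the synchronous two-order Contour algorithm takes $O(1)$ steps with $n+m$ processors and minimum writes. By Theorem 1, it needs $\Omega(d)$ iterations on some forests of diameter at most $d$. The bound of $\lceil\log_{3/2}d\rceil+1$ iterations in [1, Theorem 1] is therefore false. Its proof applies a bound for an isolated path to a shortest path inside a larger graph, where labels can point off the path. No other operator that takes $O(1)$ steps in our model can restore the bound. This does not affect the measurements reported in [1].

*Label propagation.* Theorem 2 allows $\kappa$ to be any function of $d$, once $n$ is large enough. So even with $g(d)(n+m)$ processors, for any function $g$, every running-time bound that depends only on $d$ is $\Omega(d)$. Label propagation attains $O(d)$.

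*PRAM and MPC.* Forests can be labeled deterministically in $O(\log d)$ MPC rounds, with $n^\delta$ memory per machine for any constant $0<\delta<1$ and linear total memory [8]. For $d=\log^*n$, our PRAM needs $\Omega(d)$ steps with linearly many processors, even with randomization. Although the PRAM matches the MPC bound of $O(\log d+\log\log n)$ [6], the two models are exponentially far apart on these inputs.

## IV. Related Work

Several negative results concern particular algorithms. Rastogi et al. [11] conjectured that Hash-to-Min takes $O(\log d)$ rounds, and Andoni et al. [4] gave a counterexample. Liu and Tarjan [3] showed that several simple hooking algorithms take $\Omega(\log n)$ steps even at constant diameter. Our bounds apply to every algorithm in the model.

Earlier general lower bounds in terms of the diameter are at most logarithmic in $d$. Liu and Tarjan [3] prove $\Omega(\log d)$ in a model where a process can contact only processes it has heard of. Behnezhad et al. [5] and Coy and Czumaj [7] prove $\Omega(\log d)$ for MPC, assuming the one-versus-two-cycles conjecture. The unconditional bounds of Beame and Håstad [12] for PRAMs, and of Rossman [13] for small-distance connectivity, allow polynomial resources. Because of repeated squaring, bounds of that kind cannot exceed $O(\log d)$. To our knowledge, no bound superlogarithmic in $d$ was known for labeling components of diameter at most $d$ with linearly many processors.

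Our proofs draw on earlier techniques. Adversaries that keep each processor dependent on one live input go back to Fich, Meyer auf der Heide, Ragde and Wigderson [14]. Chaudhuri and Radhakrishnan [15] use a linear processor bound to limit how many objects an input affects. Revealing a random input gradually, as in Lemma 6, follows the random adversary that MacKenzie [16] used to prove an $\Omega(\log^*n)$ bound for load balancing. The choice of kernels in Algorithm 1 is the spreadness argument from work on sunflowers [17], used to decompose a family as in [18]. The step specific to connectivity is the weighted sampling that makes all decoys form disjoint stars. It makes the diameter grow additively with the number of steps, which is why the bound is linear in $d$.

## V. Conclusion

On a CRCW PRAM with linearly many processors, priority or minimum writes, and edge-list input, connected components cannot be labeled in $o(d)$ steps for all $n$. Deterministic algorithms need $\Omega(\min\{d,\log\log\log n\})$ steps, and randomized algorithms need $\Omega(\min\{d,\log^*n\})$ steps. Both bounds hold on forests.

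The hard instances are extremely large compared with their diameter, so the results limit worst-case guarantees and make no prediction about practical inputs. The proofs do not cover edges already grouped by endpoint, writes that add their values, or the MPC model. They also leave open the exact dependence on $n$ for general graphs.
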